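\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\eps}{\varepsilon}

\title{Optimal Rates for Classification with Multiple Decision Rules under Misspecification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}
Between hard and soft classification lies the task of locating the conditional class probability among $K$ given boundaries. Kimes, Hayes, Marron and Liu bounded the excess risk of piecewise linear surrogate minimization for this task. Their bound needs a correctly specified model, and its order is at best $n^{-1/2}$, whatever the boundaries and the margin exponent. In this paper we prove an oracle inequality with leading constant one that holds for every distribution and every set of boundaries. Its remainder is explicit and has no extraneous logarithm. The remainder is minimax optimal for equally spaced boundaries, and for all boundaries bounded away from 0 and 1. For $K$ equally spaced boundaries, each fitted from a class of VC dimension $d$, the rate is $\sqrt{d/(nK)}+(d/n)^{2/3}$. For these boundaries we also determine the optimal rate jointly in $K$, $d$, the size of the class and the margin parameters. One convex program, with no regularization parameter, attains all of these rates.

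\section{Introduction}

In many classification problems a predicted label is too little information, and a full probability estimate is more than is needed. A clinician, for instance, may only want to place each patient in one of a few risk groups. Kimes et al.~\cite{KHML} formalized this as the task of deciding which of the intervals cut out by boundaries $\pi_1<\dots<\pi_K$ contains the conditional class probability. Hard classification has one boundary, rejection-option classification has two \cite{BW,YW}, and soft classification is the limit of many. It is natural to ask how the statistical difficulty changes along this spectrum.

The main convergence result of \cite{KHML}, Theorem~6 with Corollary~3, concerns the empirical minimizer of a piecewise linear surrogate over a class with sup-norm covering number $N_n$. Under a margin condition, it bounds the excess risk by a multiple of $\{\log(N_n/\gamma)/n\}^{1/2}$ with probability $1-\gamma$. The boundaries and the margin exponent enter only through constants, so the bound does not separate the problems on the spectrum. Its proof also needs the optimal margin function to belong to the class.

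More is known at the two ends. For one boundary and VC dimension $d$, the minimax rate is $\sqrt{d/n}$ \cite{DGL}. Its dependence on the best risk in the class was settled in \cite{MQZ}, and lower bounds for unequal costs are in \cite{KW}. Margin conditions give faster rates \cite{MN,Lecue}, whose logarithmic gap was closed in \cite{HWX}. With a reject option, fast rates are possible under misspecification against competitors that never reject \cite{BZ}. For soft classification with squared loss and level sets in a VC class, the entropy bound of \cite{GK} and the aggregation method of \cite{RST} give $n^{-2/3}$ up to logarithms. In online forecasting, the same exponent holds up to logarithms against a finite class, for all mixable losses at once \cite{LLR}. Against constant forecasts, the regret of each proper loss is described up to logarithms by a Jensen gap \cite{FLMS}. To our knowledge, none of this work gives the rate for a general set of boundaries, or removes the logarithms for general VC level sets at the soft end.

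In this paper we give that rate, with no assumption that the model is correct. Our main result, Theorem~\ref{thm:main}, is an oracle inequality for arbitrary boundaries, and Theorem~\ref{thm:lower} matches it for boundaries bounded away from 0 and 1. The answer is simplest when $\pi_k=k/(K+1)$. If the class has $N\le\infty$ rules and each of its $K$ decisions has VC dimension at most $d$, the minimax rate is, up to universal constants,
\begin{equation}\label{eq:intro}
\frac1K\sqrt{\frac mn}+\frac mn,\qquad m=\min\{\log_2N,\ Kd,\ d^{2/3}n^{1/3}\}.
\end{equation}
For $N=\infty$ this has order $\sqrt{d/(nK)}+(d/n)^{2/3}$. Thus $K$ weighted classifiers can be learned together with an average error well below the $\sqrt{d/n}$ of a single one, and the passage from hard to soft classification is complete at $K\asymp(d/n)^{-1/3}$.

Several ingredients come from earlier work. Our criterion is a form of $Q$-aggregation \cite{DRZ,LR}. From \cite{LR} we also take the comparison with an auxiliary population optimum and the use of contraction to pass to extreme points. Offset Rademacher processes are from \cite{LRS,Vij}. Counting weighted classifiers goes back to \cite{LZ}; see also \cite{WSL}. Cancelling variance against excess risk, one threshold at a time, appears in \cite{LLR}. The analyses in \cite{LR,LRS,Vij} need a curved loss, and piecewise linear losses are flat between their hinges. The two new steps here are a reduction of the misspecified problem that needs no curvature (Theorem~\ref{thm:reduce}), and a covering argument that sums the errors of the $K$ boundaries without losing a logarithm (Lemma~\ref{lem:sum}).

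Section~\ref{sec:method} sets up the problem, and Section~\ref{sec:loss} defines the surrogate and the estimator. Section~\ref{sec:stat} contains the results, Section~\ref{sec:comp} an algorithm, and Section~\ref{sec:disc} a discussion. All proofs are in the Supplementary Materials that follow the references.

\section{Methodology}\label{sec:method}

We first recall the learning problem, and then introduce two measures of the size of a class. The letters $C$ and $c$ denote positive universal constants that may change from line to line.

\subsection{Multiple Decision Rules}

Let $(X,Y)\in\cX\times\{-1,+1\}$ have distribution $P$, and let $P_n$ be the empirical measure of $n$ independent copies. We write $Pf$ and $P_nf$ for integrals, $p(x)=P(Y=+1\mid X=x)$, and $y^+=\I\{y=+1\}$. Fix boundaries $\bpi=\{\pi_1<\dots<\pi_K\}\subset(0,1)$. Put $w=2/K$, and let $\mu$ be the measure with mass $w$ at each $\pi_k$.

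A \emph{decision vector} is a measurable map $a:\cX\to[0,1]^K$. Its loss and risk are
\[
L_a(x,y)=w\sum_{k=1}^K\big\{(1-\pi_k)\,y^+(1-a_k(x))+\pi_k(1-y^+)\,a_k(x)\big\},\qquad R(a)=PL_a .
\]
A \emph{rule} $g:\cX\to\{0,\dots,K\}$ predicts one of the $K+1$ intervals, and we identify it with the vector $a_k=\I\{g\ge k\}$. Then $L_g$ is the theoretical loss $\ell_{\bpi}$ of \cite{KHML}. It is a discrete case of the mixture representation of proper losses \cite{Sch}.

For measurable $\theta:\cX\to[0,1]$, let $b^\theta_k=\I\{\theta>\pi_k\}$, and define the following function of $x$:
\begin{equation}\label{eq:D}
D_\theta(a)=w\sum_k|\theta-\pi_k|\,|a_k-b_k^\theta|=w\sum_k\big\{(\pi_k-\theta)a_k+(\theta-\pi_k)_+\big\}.
\end{equation}
It is affine in $a$ and convex in $\theta$. Conditioning on $X$ shows that $b^p$ is a Bayes rule and that
\[
\Delta R(a):=R(a)-R(b^p)=PD_p(a).
\]
So $PD_\theta(a)$ is the excess risk that $a$ would have if the class probability were $\theta$.

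\subsection{Classes of Rules}

Let $\cA$ be a nonempty class of $\{0,1\}^K$-valued decision vectors. For an integer $1\le d\le n$ and $2^d\le N\le\infty$, we call $\cA$ a \emph{$(d,N)$-class} if:
\begin{itemize}
\item for each $k$, the sets $\{x:a_k(x)=1\}$, $a\in\cA$, have VC dimension at most $d$;
\item $\cA$ has at most $N$ distinct restrictions to any $n$ points.
\end{itemize}
Thresholding a class of margin functions at $K$ cutoffs, as in \cite{KHML}, produces classes of this form. So does choosing each of the $K$ classifiers freely from its own VC class, since we do not require the sets to be nested. We take $\cA$ countable to avoid questions of measurability, and write $\conv\cA$ for its finite convex combinations. Throughout,
\[
t=\frac dn,\qquad s=\sqrt{\frac{\log_2N}{n}},\qquad t_\gamma=\frac{\log(2/\gamma)}n,
\]
where $\gamma\in(0,1)$ is such that $t_\gamma\le1$.

\section{Convex Surrogate Loss Functions}\label{sec:loss}

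\subsection{A Piecewise Linear Surrogate}

For $z\in[0,K]$, let $S(z)$ be the vector with entries $S_k(z)=\min\{1,(z-k+1)_+\}$, and put
\[
\varphi^+(z)=w\sum_k(1-\pi_k)(1-S_k(z)),\qquad \varphi^-(-z)=w\sum_k\pi_kS_k(z).
\]
These convex functions interpolate the theoretical loss linearly between the integers, which makes them an embedding in the sense of \cite{FFW}. Their hinges are aligned, and their $k$th segments have slopes $-w(1-\pi_k)$ and $-w\pi_k$. Hence $\varphi$ is the restriction to $[0,K]$ of a minimally consistent surrogate in the sense of \cite{KHML}. For a margin function $f:\cX\to[0,K]$ we have $\varphi^y(yf(x))=L_{S(f)}(x,y)$. We write $Q(f)=R(S(f))$ for its surrogate risk and $\Delta Q(f)=Q(f)-R(b^p)$ for the excess.

\subsection{The Estimator}

A decision vector $a$ defines the margin function $f_a=\sum_ka_k$. We average the separate losses of its $K$ decisions with the surrogate loss of their sum:
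\[
q_a(x,y)=\tfrac12L_a(x,y)+\tfrac12\varphi^y(yf_a(x)).
\]
Our estimator is $\hat f=f_{\hat a}$, where $\hat a\in\conv\cA$ is any vector satisfying
\begin{equation}\label{eq:est}
P_nq_{\hat a}\le\inf_{a\in\conv\cA}P_nq_a+1/n .
\end{equation}
For $v\in[0,1)$, the cutoffs $k-1+v$ turn a margin function $f$ into the rule $g_{f,v}=\#\{k:f>k-1+v\}$. Let $\hat g=g_{\hat f,\hat v}$, where $\hat v$ minimizes the empirical theoretical loss on an independent tuning set of size $n$. Only this one scalar is tuned.

\section{Statistical Properties}\label{sec:stat}

Subsection~\ref{sec:excess} bounds the risk of the estimator in terms of a deviation event. Subsection~\ref{sec:rates} gives rates that hold for all distributions, and Subsection~\ref{sec:margin} treats the margin condition.

\subsection{Excess Risk Bounds}\label{sec:excess}

Little is lost in passing from a margin function to a rule.

\begin{proposition}\label{prop:round}
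Every $f:\cX\to[0,K]$ satisfies $\Delta R(g_{f,1/2})\le2\Delta Q(f)$ and $\int_0^1R(g_{f,v})\,dv=Q(f)$. With probability at least $1-\gamma/2$, $R(\hat g)\le Q(\hat f)+Cw\sqrt{t_\gamma}$.
\end{proposition}

For $\theta:\cX\to[0,1]$ and $r>0$, let $\cE(\theta,r)$ be the event that
\[
\big|(P-P_n)(q_a-L_{b^\theta})\big|\le\tfrac18PD_\theta(a)+r\qquad\text{for all }a\in\conv\cA .
\]

\begin{theorem}\label{thm:reduce}
For every $P$, $\bpi$ and $\cA$ there is a non-random $\theta^*:\cX\to[0,1]$ such that, on $\cE(\theta^*,r)$,
\[
Q(\hat f)\le\inf_{a\in\cA}R(a)+4r+2/n .
\]
Moreover, on $\cE(p,r)$, $\Delta Q(\hat f)\le\frac97\inf_{a\in\cA}\Delta R(a)+3r+2/n$.
\end{theorem}

In the first inequality, $\theta^*$ takes over the role of the class probability. Fluctuations are paid for by the excess risk under $\theta^*$, however wrong the model may be, and the leading constant remains one.

\subsection{Rates of Convergence}\label{sec:rates}

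The rate depends on how the boundaries cluster. For $z\in[0,1]$ and $h\ge0$, let
\[
J(z,h)=w\sum_k\big(h-|\pi_k-z|\big)_+ .
\]
This measures the cost of being unable to tell $p=z-h$ from $p=z+h$. The map $h\mapsto J(\pi_k,h)$ increases continuously and strictly from $0$ to $\infty$. Let $h_k(\lambda)$ be its inverse, and define
\begin{equation}\label{eq:rho}
\rho=\inf\Big\{\lambda>0:\ t\sum_{k:\,h_k(\lambda)<s}\frac{w}{h_k(\lambda)}\le\lambda\Big\},\qquad
\omega(h)=h\,\sup_z\mu[z-h,z+h].
\end{equation}
The sum in \eqref{eq:rho} is non-increasing in $\lambda$ and diverges as $\lambda\to0$. So $\rho>0$, and the inequality in \eqref{eq:rho} holds for $\lambda>\rho$ and fails for $\lambda<\rho$. Since $h_k(\lambda)\ge\lambda/2$, we always have $\rho\le2\sqrt t$. Also $\omega(h)\le2h$. The following is our main result.

\begin{theorem}\label{thm:main}
For every $\bpi$, every $(d,N)$-class $\cA$ and every distribution $P$, with probability at least $1-\gamma$,
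\[
\max\{Q(\hat f),\,R(\hat g)\}\le\inf_{a\in\cA}R(a)+C\big\{\rho+\omega(\sqrt{t_\gamma})\big\}.
\]
\end{theorem}

Both terms are necessary, even when the model is correct.

\begin{theorem}\label{thm:lower}
Let $\bpi\subset[\eta,1-\eta]$ with $\eta>0$, and let $1\le d\le n$ and $2^d\le N\le\infty$.
\begin{enumerate}
\item[(a)] There is a $(d,N)$-class $\cA$ of rules with linear decision boundaries on $[0,\infty)^d$ such that every estimated rule $\tilde g$ based on $2n$ observations has $\E\,\Delta R(\tilde g)\ge c\eta^3\rho$ for some $P$ with a Bayes rule in $\cA$.
\item[(b)] If $\gamma\le1/8$, there are two distributions such that every such $\tilde g$ has $\Delta R(\tilde g)\ge c\eta^2\omega(\sqrt{t_\gamma})$ with probability at least $\gamma$ under one of them.
\end{enumerate}
\end{theorem}

The two Bayes rules in (b) form a $(1,2)$-class. For fixed $\eta$, then, the worst-case rate is determined uniformly over $K$, $\bpi$, $d$, $N$, $n$ and $\gamma$, and misspecification costs only a constant factor.

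As an example, take $N=\infty$ and $0<\varsigma\le1$, and suppose that $\mu[\pi_k-h,\pi_k+h]\asymp K^{-1}+h^\varsigma$ for all $k$ and $h\le1$. Then $h_k(\lambda)\asymp\min\{K\lambda,\lambda^{1/(1+\varsigma)}\}$ for bounded $\lambda$, and $\rho\asymp\sqrt{t/K}+t^{(1+\varsigma)/(2+\varsigma)}$. The placement of the boundaries therefore changes the exponent.

We call $\bpi$ \emph{separated} if $\pi_{k+1}-\pi_k\ge1/(2K)$ for all $k<K$.

\begin{corollary}\label{cor:sep}
If $\bpi$ is separated and $m$ is as in \eqref{eq:intro}, then
\[
\rho\le C\Big(\frac1K\sqrt{\frac mn}+\frac mn\Big),\qquad \omega(\sqrt{t_\gamma})\le\frac{2\sqrt{t_\gamma}}K+8t_\gamma .
\]
If $\pi_k=k/(K+1)$, then Theorem~\ref{thm:lower}(a) holds with the lower bound $c(K^{-1}\sqrt{m/n}+m/n)$.
\end{corollary}

An estimator confined to $\cA$ cannot achieve this. If $\pi_k=k/(K+1)$ and the rules in $\cA$ take only the values $0$ and $K$, their risk is the misclassification error. The classical lower bound of order $\sqrt{d/n}$ \cite[Chapter~14]{DGL} then applies to such an estimator for every $K$.

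Letting $K$ grow gives a result for soft classification with no logarithmic factor.

\begin{corollary}\label{cor:soft}
Let $\cF$ be a countable class of $[0,1]$-valued functions whose level sets $\{f>z\}$, $f\in\cF$, $z\in\mathbb R$, have VC dimension at most $d$. There is an estimator $\hat p$ such that, for every $P$, with probability at least $1-\gamma$,
\[
P(\hat p-p)^2\le\inf_{f\in\cF}P(f-p)^2+C\big\{(d/n)^{2/3}+t_\gamma\big\}.
\]
\end{corollary}

\subsection{Rates under a Margin Condition}\label{sec:margin}

Suppose now that, for some $\alpha\ge0$ and $A\ge1$,
\begin{equation}\label{eq:margin}
\frac1K\sum_kP\{|p(X)-\pi_k|\le z\}\le Az^\alpha\qquad\text{for all }z>0 .
\end{equation}
The condition in \cite{KHML} bounds each term separately, for $z$ below the smallest gap $z_0$ of the partition. It implies \eqref{eq:margin} with $A$ replaced by $\max\{A,z_0^{-\alpha}\}$. Define
\[
\Lambda(\tau)=A^{1/(2+\alpha)}\tau^{(1+\alpha)/(2+\alpha)},\qquad
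\Phi(\tau)=\tau+\min\{\sqrt\tau/K,\ \Lambda(\tau/K)\}.
\]

\begin{theorem}\label{thm:margin}
In (a) and (b), let $\cA$ be a $(d,N)$-class and assume \eqref{eq:margin}.
\begin{enumerate}
\item[(a)] For every $\bpi$, with probability at least $1-\gamma$,
\[
\tfrac12\Delta R(g_{\hat f,1/2})\le\Delta Q(\hat f)\le\tfrac97\inf_{a\in\cA}\Delta R(a)+C(1+\alpha)\Lambda(t+t_\gamma).
\]
\item[(b)] If $\bpi$ is separated, $\Lambda(t+t_\gamma)$ may be replaced by $\Phi(m/n+t_\gamma)$.
\item[(c)] If $\pi_k=k/(K+1)$ and $A\ge12\max\{1,(8K)^{\alpha-1}\}$, then Theorem~\ref{thm:lower}(a) holds with the lower bound $c\,8^{-\alpha}\Phi(m/n)$ and with $P$ satisfying \eqref{eq:margin}.
\end{enumerate}
\end{theorem}

The restriction on $A$ in (c) is forced, up to a factor depending on $\alpha$. Indeed, taking $z=1/(K+1)$ shows that no distribution satisfies \eqref{eq:margin} unless $A\ge K^{\alpha-1}$. The exponent in $\Lambda$ is classical \cite{MN,BW}, and for $K=1$ a rate without logarithms is in \cite{HWX}. What is new is the dependence on $K$, $d$ and $N$ in (b) and (c).

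To compare with \cite{KHML}, let $\cA$ consist of the rules given by the centers of their $1/n$-cover, so that we may take $N=N_n$ and $d=\lfloor\log_2N_n\rfloor$. The optimal margin function takes its values at hinges. If it lies in their class, $\cA$ therefore contains a Bayes rule once $1/n$ is less than the distance from the cutoffs to the hinges. Put $G=\log(2N_n/\gamma)/n$ and assume $G\le1$. Their rate $G^{1/2}$ then improves to $\Lambda(G)$ for all $\bpi$, and to $\Phi(G)\le G+G^{1/2}/K$ for separated $\bpi$. With the surrogate $\varphi$, this part of the improvement holds for their estimator as well.

\begin{proposition}\label{prop:erm}
Let $\cF$ be a class of $[0,K]$-valued functions covered by $N_n$ sup-norm balls of radius $1/n$, and let $\tilde f$ minimize the empirical $\varphi$-risk over $\cF$. If \eqref{eq:margin} holds and $G\le1$, then with probability at least $1-\gamma$,
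\[
\Delta Q(\tilde f)\le\tfrac97\inf_{f\in\cF}\Delta Q(f)+C\Lambda(G).
\]
For separated $\bpi$, $\Lambda(G)$ may be replaced by $\Phi(G)$.
\end{proposition}

\section{Computational Algorithm}\label{sec:comp}

Problem \eqref{eq:est} is a linear program with possibly very many variables. It can be solved by projected sub-gradient steps on its dual, as in \cite{Zin}. Start from any $\theta\in[0,1]^n$ and, for $j=1,\dots,M$, repeat:
\begin{enumerate}
\item Choose $a^{(j)}\in\cA$ to minimize $\sum_i\sum_k\{(\pi_k+\theta_i)/2-y_i^+\}\,a_k(x_i)$.
\item Add $M^{-1/2}\big(f_{a^{(j)}}(x_i)-\#\{k:\pi_k<\theta_i\}\big)/K$ to each $\theta_i$, and project onto $[0,1]$.
\end{enumerate}

\begin{proposition}\label{prop:alg}
If $M\ge n^2$, the average of $a^{(1)},\dots,a^{(M)}$ satisfies \eqref{eq:est}.
\end{proposition}

When $\cA$ is a product of $K$ classes, Step~1 consists of $K$ separate weighted classification problems.

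\section{Discussion}\label{sec:disc}

The quantity $\rho$ describes how the difficulty of learning changes between hard and soft classification. One observation cannot be close to many well-spread boundaries at once, so these boundaries cannot all be hard to learn. Theorem~\ref{thm:reduce} makes this reasoning valid under misspecification, with closeness measured by $\theta^*$ in place of $p$.

Three limitations remain. For irregular boundaries that approach 0 or 1, the upper bound holds but the constant in the lower bound deteriorates; a sharp result there must account for the small variance of the labels. Our lower bounds concern the worst class with given $d$ and $N$, and a particular class may be easier. Finally, the algorithm is efficient only when weighted classification over $\cA$ is.

\clearpage
\section*{SUPPLEMENTARY MATERIALS}
\setcounter{section}{0}\renewcommand{\thesection}{S\arabic{section}}
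\setcounter{equation}{0}\renewcommand{\theequation}{S\arabic{equation}}

\section{Standard Tools}

Throughout, $\eps_1,\eps_2,\dots$ are independent uniform signs. We use the following published results.
\begin{enumerate}
\item[(T1)] \emph{Minimax theorem} \cite{Fan}. Let $F(a,\theta)$ be convex in $a$ on a convex set, and concave and upper semicontinuous in $\theta$ on a compact convex set. Then $\max_\theta\inf_aF=\inf_a\max_\theta F$.
\item[(T2)] \emph{Packing bound} \cite{Hau}. For $0<z\le M$, a family of subsets of $M$ points with VC dimension at most $d$ has at most $e(d+1)(2eM/z)^d$ members at pairwise Hamming distance at least $z$.
\item[(T3)] \emph{Chaining} \cite[Theorem~8.1.6]{Ver}. Let a process have sub-Gaussian increments on a finite metric space with diameter $\delta$ and covering numbers $\mathcal N(\cdot)$. With probability at least $1-2e^{-z^2}$, its oscillation is at most $C\{\int_0^\delta\sqrt{\log\mathcal N(v)}\,dv+z\delta\}$.
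\item[(T4)] \emph{Contraction} \cite[Lemma~5]{MZ}. If $|\psi_i(a)-\psi_i(a')|\le|\chi_i(a)-\chi_i(a')|$ for all $i,a,a'$, then for any function $o$,
\[
\E\sup_a\Big\{\sum_i\eps_i\psi_i(a)-o(a)\Big\}\le\E\sup_a\Big\{\sum_i\eps_i\chi_i(a)-o(a)\Big\}.
\]
\item[(T5)] \emph{Talagrand's inequality} \cite{Bou}. Let $Z=\sup_\xi|(P-P_n)\xi|$, over a separable class with $|\xi|\le2$ and $P\xi^2\le\sigma^2$. With probability at least $1-\gamma/2$, $Z\le2\E Z+\sqrt{2\sigma^2t_\gamma}+6t_\gamma$.
\end{enumerate}

The next lemma is a standard localized bound for VC classes; compare \cite{MN}.

\begin{lemma}\label{lem:vc}
Let $\mathcal U$ be a family of subsets of $\{1,\dots,M\}$ that contains $\emptyset$ and has VC dimension at most $d$. Let $Z_U=\sum_{i\in U}\eps_ic_i$ with $|c_i|\le1$. Then, for $\kappa>0$,
\[
\E\max_UZ_U\le C\sqrt{dM},\qquad \E\max_U(Z_U-\kappa|U|)\le C\,\frac d\kappa\log\Big(e+\frac{M\kappa^2}d\Big).
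\]
\end{lemma}

\begin{proof}
The increments of $Z$ are sub-Gaussian for the metric $|U\triangle U'|^{1/2}$. By (T2), the entropy at radius $z\le\sqrt M$ is at most $Cd\log(eM/z^2)$. By (T3), $Z(v)=\max_{|U|\le v}Z_U$ satisfies
\[
Z(v)\le C\sqrt{dv\log(e+M/v)}+Cz\sqrt v
\]
with probability at least $1-2e^{-z^2}$. Taking $v=M$ and integrating gives the first bound.

Let $v_j=2^jC_1(d/\kappa^2)\log(e+M\kappa^2/d)$ for $j\ge0$. If the constant $C_1\ge1$ is large enough, the first term of the display at $v=v_j$ is at most $\kappa v_j/4$. Now
\[
\max_U(Z_U-\kappa|U|)\le Z(v_0)+\sum_{j\ge1}\big(Z(v_j)-\kappa v_j/2\big)_+ .
\]
The first term has mean at most $C\kappa v_0$, and the $j$th has mean at most $C\sqrt{v_j}\exp(-c\kappa^2v_j)$. Since $\kappa^2v_j\ge2^j$, the latter means sum to at most $C/\kappa$.
\end{proof}

\section{Proof of Proposition~\ref{prop:round}}

The $k$th decision of $g_{f,v}$ is $\I\{S_k(f)>v\}$. For $b\in\{0,1\}$ we have $|\I\{S_k(f)>1/2\}-b|\le2|S_k(f)-b|$, so \eqref{eq:D} gives the first claim. The second holds because $R$ is affine and $\int_0^1\I\{S_k(f)>v\}\,dv=S_k(f)$.

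For the third, condition on $f=\hat f$. With $\pi_{K+1}=1$,
\[
L_{g_{f,v}}=L_{\lfloor f\rfloor}+w(\pi_{\lfloor f\rfloor+1}-y^+)\,\I\{f-\lfloor f\rfloor>v\}.
\]
Only the last term depends on $v$. It is bounded by $w$ in absolute value, and the sets in it form a chain, which has VC dimension at most one. We apply symmetrization, Lemma~\ref{lem:vc} and the bounded differences inequality. With probability at least $1-\gamma/2$, the tuning-set mean of this term is within $Cw\sqrt{t_\gamma}$ of its expectation for all $v$. Hence $R(\hat g)\le\inf_vR(g_{f,v})+Cw\sqrt{t_\gamma}\le Q(f)+Cw\sqrt{t_\gamma}$. \qed

\section{Proof of Theorem~\ref{thm:reduce}}

\begin{lemma}\label{lem:gap}
The difference $\Gamma(a)=L_a-L_{S(f_a)}$ does not depend on $y$. At each $x$ it equals $\min_{\theta\in[0,1]}D_\theta(a)\ge0$, and the minimum is attained by a measurable function of $x$.
\end{lemma}

\begin{proof}
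Since $\sum_kS_k(f_a)=\sum_ka_k$, both $L_a-L_{S(f_a)}$ and $D_\theta(a)-D_\theta(S(f_a))$ equal $w\sum_k\pi_k(a_k-S_k(f_a))$. It remains to note that $D_\theta(S(f_a))$ is non-negative and vanishes at $\theta=\pi_j$, where $j=\max\{1,\lceil f_a\rceil\}$. Indeed, for this $\theta$ we have $S_k(f_a)=b_k^\theta$ for all $k\ne j$.
\end{proof}

It follows that $Pq_a=R(a)-\frac12P\Gamma(a)$ and $Q(f_a)=R(a)-P\Gamma(a)$. On $\cE(\theta,r)$, the definition \eqref{eq:est} gives, for every $a\in\conv\cA$,
\begin{equation}\label{eq:basic}
R(\hat a)-\tfrac12P\Gamma(\hat a)-\tfrac18PD_\theta(\hat a)\le R(a)-\tfrac12P\Gamma(a)+\tfrac18PD_\theta(a)+2r+\tfrac1n .
\end{equation}

We choose $\theta^*$ from a population problem in which $\Gamma$ has weight $\frac14$ in place of $\frac12$. Let $F(a,\theta)=R(a)-\frac14PD_\theta(a)$, which is affine in $a\in\conv\cA$. The $[0,1]$-valued functions $\theta$ form a weakly compact convex subset of $L_2(P_X)$. On this set $F(a,\cdot)$ is concave and norm-continuous, and so weakly upper semicontinuous. By (T1) and Lemma~\ref{lem:gap}, there is $\theta^*$ with
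\[
\inf_{a\in\conv\cA}F(a,\theta^*)=\inf_{a\in\conv\cA}\big\{R(a)-\tfrac14P\Gamma(a)\big\}=:R_0\le\inf_{a\in\cA}R(a).
\]
Thus $\frac18PD_{\theta^*}(a)\le\frac12\{R(a)-R_0\}$ for all $a\in\conv\cA$. Subtract $R_0$ from both sides of \eqref{eq:basic}, and apply this bound to $\hat a$ and to $a$:
\begin{align*}
\tfrac12\{Q(\hat f)-R_0\}&\le\tfrac32\{R(a)-R_0\}-\tfrac12P\Gamma(a)+2r+\tfrac1n\\
&\le\tfrac32\big\{R(a)-\tfrac14P\Gamma(a)-R_0\big\}+2r+\tfrac1n .
\end{align*}
The last expression in braces has infimum zero, which proves the first claim.

For $\theta=p$ we have $PD_p=\Delta R$, and \eqref{eq:basic} gives
\[
\tfrac78\Delta Q(\hat f)\le\tfrac78\Delta R(\hat a)-\tfrac12P\Gamma(\hat a)\le\tfrac98\Delta R(a)+2r+\tfrac1n .
\]
This proves the second claim. \qed

\section{Proof of Theorem~\ref{thm:main}}

Fix any measurable $\theta:\cX\to[0,1]$, and write $b=b^\theta$ and $\kappa_k=|\theta-\pi_k|$. For $T\subset\{1,\dots,K\}$, define the following functions of $x$:
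\[
u_T(a)=w\sum_{k\in T}|a_k-b_k|,\qquad D_T(a)=w\sum_{k\in T}\kappa_k|a_k-b_k| .
\]
Define also the offset complexity
\[
W_T=\E\,\sup_{|c_{ik}|\le1}\E_\eps\max_{a\in\cA\cup\{b\}}\frac wn\sum_{i=1}^n\sum_{k\in T}\Big(\eps_ic_{ik}-\frac{\kappa_k(X_i)}{128}\Big)|a_k(X_i)-b_k(X_i)| .
\]
It is subadditive over disjoint sets $T$. We omit the subscript when $T=\{1,\dots,K\}$.

A constant $B>0$ and a function $\zeta\ge0$ on $\cX$ are \emph{admissible for $T$} if $u_T(a)^2\le B\{D_T(a)+\zeta\}$ pointwise, for every decision vector $a$. We first find admissible pairs, then control $\cE(\theta,r)$ by $W$, and finally show that $W\le C\rho$.

\begin{lemma}\label{lem:adm}
Let $z>0$ and $\zeta_z=z\,\mu[\theta-z,\theta+z]$.
\begin{enumerate}
\item[(a)] Suppose the boundaries indexed by $T$ have mass at most $V>0$ in every closed interval of length $2z$. Then $(4V/z,\ zV/2)$ is admissible for $T$.
\item[(b)] The pair $(2/z,\ \zeta_z)$ is admissible.
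\item[(c)] If $\bpi$ is separated, the pair $(64+4/(Kz),\ \zeta_z)$ is admissible.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $x$. (a) The boundaries in $T$ with $\kappa_k\le v$ have mass at most $V(1+v/z)$. Hence
\[
D_T=\int_0^\infty w\sum_{k\in T}|a_k-b_k|\,\I\{\kappa_k>v\}\,dv\ge\int_0^\infty\Big(u_T-V-\frac{Vv}z\Big)_+dv=\frac{z(u_T-V)_+^2}{2V}.
\]
Now use $u_T^2\le2(u_T-V)_+^2+2V^2$.

(b) Splitting the sum at $\kappa_k=z$ gives $u\le(D+\zeta_z)/z$. Also $u\le2$.

(c) Separation implies that
\begin{equation}\label{eq:sep}
\mu[z'-v,z'+v]\le2/K+8v\qquad\text{for all $z'$ and all $v\ge0$.}
\end{equation}
At most one $k$ has $\kappa_k<1/(4K)$. Its contribution $u_1\le w$ to $u$ satisfies $u_1^2\le w(D+\zeta_z)/z$. Among the other boundaries, those with $\kappa_k\le v$ have mass at most $16v$, by \eqref{eq:sep}. The integral in (a) then gives $D\ge(u-u_1)^2/32$. Finally, $u^2\le2u_1^2+2(u-u_1)^2$.
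\end{proof}

\begin{lemma}\label{lem:dev}
If $(B,\zeta)$ is admissible, then $\cE(\theta,r)$ has probability at least $1-\gamma/2$ for $r=C_2\{W+P\zeta+(B+1)t_\gamma\}$, where $C_2$ is a universal constant.
\end{lemma}

\begin{proof}
Let $a$ range over $\conv(\cA\cup\{b\})$, and put $e_a=q_a-L_b$. Since $S(f_b)=b$,
\[
e_a=\tfrac12(L_a-L_b)+\tfrac12\{\varphi^y(yf_a)-\varphi^y(yf_b)\}.
\]
The surrogate is $w$-Lipschitz, so $|e_a|\le u(a)\le2$. For either sign, let $\psi_a=\pm e_a-D(a)/64$. Then
\[
\pm(P-P_n)e_a-\tfrac1{32}PD(a)=(P-P_n)\psi_a-\tfrac1{64}(P+P_n)D(a).
\]
By Jensen's inequality, replacing $P$ on the right with the empirical measure of an independent sample can only increase the expected supremum. The last term is then unchanged when observations are swapped between the two samples. Symmetrization therefore bounds the expected supremum by
\[
2\,\E\sup_a\frac1n\sum_i\Big\{\eps_i\psi_a(X_i,Y_i)-\tfrac1{64}D(a)(X_i)\Big\}.
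\]
Split this supremum in two, giving each part the offset $D(a)/128$. The first part contains $\pm\frac12\{\varphi^y(yf_a)-\varphi^y(yf_b)\}$, which (T4) allows us to replace by $\frac w2(f_a-f_b)$. The second contains $\pm\frac12(L_a-L_b)-D(a)/64$.

Since $a_k-b_k=(1-2b_k)|a_k-b_k|$, both parts now have the form in the definition of $W$. The multipliers are $(1-2b_k)/2$ and $\pm(\pi_k-y^+)(1-2b_k)/2-\kappa_k/64$, evaluated at the $i$th observation. Both parts are affine in $a$, so their suprema are attained on $\cA\cup\{b\}$. Each sign thus contributes at most $4W$. The suprema are non-negative, as $a=b$ shows, and so
\begin{equation}\label{eq:8W}
\E\sup_a\big\{|(P-P_n)e_a|-\tfrac1{32}PD(a)\big\}\le8W .
\end{equation}

Let $\xi_a=e_a/\{1+PD(a)/(8r)\}$. By \eqref{eq:8W}, $\E\sup_a|(P-P_n)\xi_a|\le8W+r/4$. Admissibility and $P\zeta\le r$ give $P\xi_a^2\le8Br$. By (T5), with probability at least $1-\gamma/2$,
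\[
\sup_a|(P-P_n)\xi_a|\le16W+r/2+4\sqrt{Brt_\gamma}+6t_\gamma\le r,
\]
provided that $C_2$ is large enough. This implies $\cE(\theta,r)$.
\end{proof}

\begin{lemma}\label{lem:two}
(a) If $N<\infty$ and $(B,\zeta)$ is admissible for $T$, then $W_T\le C(Bs^2+P\zeta)$.

(b) For any $k$ and $h>0$, put $Z_j=h^2P(\kappa_k\le2^jh)/t$. Then
\[
W_{\{k\}}\le C\,\frac{wt}h\Big\{\sqrt{Z_0}+\sum_{j\ge1}2^{-j}\log(e+4^jZ_j)\Big\}.
\]
\end{lemma}

\begin{proof}
Condition on the sample and fix the multipliers.

(a) Let $v_i(a)$ be the coefficient of $\eps_i/n$ in the definition of $W_T$, so that $|v_i(a)|\le u_T(a)(X_i)$. There are at most $N+1$ vectors $v(a)$. For $\beta>0$, each satisfies $\E_\eps\exp\sum_i(\beta\eps_iv_i-\beta^2v_i^2/2)\le1$. Hence
\[
\E_\eps\max_a\sum_i\{\eps_iv_i(a)-\beta v_i(a)^2/2\}\le\beta^{-1}\log(N+1).
\]
Take $\beta=1/(64B)$. Then $\beta v_i(a)^2/2\le\{D_T(a)+\zeta\}(X_i)/128$, and the claim follows.

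(b) Divide the observations into the shells $\{\kappa_k\le h\}$ and $\{2^{j-1}h<\kappa_k\le2^jh\}$, $j\ge1$, with sizes $M_0,M_1,\dots$. Maximize separately on each shell. The sets $\{a_k\ne b_k\}$ include $\emptyset$ and have VC dimension at most $d+1\le2d$. By Lemma~\ref{lem:vc}, shell $0$ contributes at most $C(w/n)\sqrt{dM_0}$, and shell $j$ contributes at most
\[
C\,\frac wn\cdot\frac d{2^jh}\log\big(e+M_j4^jh^2/d\big).
\]
Now apply Jensen's inequality, using $\E M_j\le dZ_j/h^2$.
\end{proof}

In the next two lemmas, $\lambda>0$ is fixed and $h_k=h_k(\lambda)$. Since $J(\pi_k,h_k)=\lambda$,
\begin{equation}\label{eq:mass}
\mu(I)\le2\lambda/h_k\quad\text{for every interval $I\ni\pi_k$ of length at most $h_k/2$.}
\end{equation}
The first is a Vitali-type selection in which the shortest intervals are taken first.

\begin{lemma}\label{lem:cover}
Let $M\ge1$ and $E\subset\{1,\dots,K\}$. There is $E'\subset E$ such that the intervals $[\pi_k-Mh_k,\pi_k+Mh_k]$, $k\in E'$, are disjoint and
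\[
\sum_{k\in E}\frac w{h_k}\le46M\lambda\sum_{k\in E'}\frac1{h_k^2}.
\]
\end{lemma}

\begin{proof}
Select a remaining index $k$ with the smallest $h_k$. Remove every remaining $l$ whose interval meets that of $k$, including $k$ itself, and repeat. Each $l$ removed at this step has $h_l\ge h_k$ and $|\pi_l-\pi_k|\le2Mh_l$.

Let $z=2^ih_k$ with $i\ge0$. The removed boundaries with $z\le h_l<2z$ lie in an interval of length $8Mz$. They are therefore covered by at most $17M$ intervals of length $z/2$, each containing one of them. By \eqref{eq:mass}, their total mass is at most $34M\lambda/z$. So they contribute at most $34M\lambda/z^2$ to $\sum_lw/h_l$. Summing over $i$ gives at most $46M\lambda/h_k^2$.
\end{proof}

\begin{lemma}\label{lem:sum}
For every $\theta$, $W\le C\rho$.
\end{lemma}

\begin{proof}
Take $\lambda=2\rho$ and $T=\{k:h_k<s\}$. By \eqref{eq:rho}, the weights $\sigma_k=tw/(\lambda h_k)$, $k\in T$, sum to at most one. Put $Z_{kj}=h_k^2P(\kappa_k\le2^jh_k)/t$.

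For $z>0$, apply Lemma~\ref{lem:cover} with $M=2^j$ and $E=\{k\in T:Z_{kj}>z\}$. The events $\{\kappa_k\le2^jh_k\}$, $k\in E'$, are disjoint. Therefore
\[
\sum_{k\in E}\sigma_k\le46\cdot2^j\sum_{k\in E'}\frac t{h_k^2}\le\frac{46\cdot2^j}z\sum_{k\in E'}P(\kappa_k\le2^jh_k)\le\frac{46\cdot2^j}z .
\]
Integrating this tail bound gives
\[
\sum_{k\in T}\sigma_k\sqrt{Z_{kj}}\le\int_0^\infty\min\{1,\,46\cdot2^j/v^2\}\,dv\le14\cdot2^{j/2}.
\]
Since $\log(e+4^jZ)\le2\log(e+2^j\sqrt Z)$, Jensen's inequality yields $\sum_{k\in T}\sigma_k\log(e+4^jZ_{kj})\le Cj$ for $j\ge1$. Summing Lemma~\ref{lem:two}(b) over $k\in T$, with $h=h_k$, we obtain
\[
W_T\le C\lambda\Big(1+\sum_{j\ge1}j2^{-j}\Big)\le C\lambda .
\]

If $T^c$ is nonempty, then $s<\infty$. By \eqref{eq:mass}, the boundaries indexed by $T^c$ have mass at most $2\lambda/s$ in any interval of length $s/2$. They thus have mass at most $8\lambda/s$ in any interval of length $2s$. By Lemma~\ref{lem:adm}(a), $(32\lambda/s^2,\,4\lambda)$ is admissible for $T^c$. Lemma~\ref{lem:two}(a) then gives $W_{T^c}\le C\lambda$.
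\end{proof}

We now complete the proof of the theorem. Take $\theta=\theta^*$, $z=\sqrt{t_\gamma}\le1$ and $V=\omega(z)/z$. Clearly $V\ge w$. Also $V\ge z$, because $\mu$ has total mass $2$ and $[0,1]$ is covered by at most $3/(2z)$ intervals of length $2z$. The pair in Lemma~\ref{lem:adm}(a) therefore satisfies
\begin{equation}\label{eq:conf}
P\zeta+(B+1)t_\gamma\le6\,\omega(\sqrt{t_\gamma}).
\end{equation}
By Lemmas~\ref{lem:dev} and~\ref{lem:sum}, $\cE(\theta^*,r)$ holds with probability at least $1-\gamma/2$ for some $r\le C\{\rho+\omega(\sqrt{t_\gamma})\}$. Apply Theorem~\ref{thm:reduce} and Proposition~\ref{prop:round}, noting that $1/n$ and $w\sqrt{t_\gamma}$ are both at most $C\omega(\sqrt{t_\gamma})$. \qed

\section{Proof of Theorem~\ref{thm:lower}}

We use Assouad's method. The testing inequalities below can be found in \cite[Chapter~2]{Tsy}. Recall that the Kullback--Leibler divergence between Bernoulli laws with means $z$ and $z'$ is at most $(z-z')^2/\{z'(1-z')\}$.

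\begin{lemma}\label{lem:assouad}
Let $[z_j-h_j,z_j+h_j]$, $j=1,\dots,M$, be disjoint intervals in $[\eta,1-\eta]$, where $dM\le\log_2N$. Let $\nu_j>0$ satisfy $d\sum_j\nu_j\le1$ and $n\nu_jh_j^2\le\eta/32$. Then the conclusion of Theorem~\ref{thm:lower}(a) holds with the lower bound $\frac d4\sum_j\nu_jJ(z_j,h_j)$. In the distributions used, $p(X)$ is an endpoint of the $j$th interval with probability $d\nu_j$, and is $0$ with the remaining probability.
\end{lemma}

\begin{proof}
Number the intervals from left to right, and let $\mathbf e_1,\dots,\mathbf e_d$ be the coordinate vectors. Give mass $\nu_j$ to each point $j\mathbf e_i$, and put the remaining mass at the origin, where $p=0$. Set $p(j\mathbf e_i)=z_j\pm h_j$, with a separate sign for each of the $dM$ points.

Then $p$ increases along each axis. On the support, $\{p>\pi_k\}$ agrees with the half-space $\{\sum_ix_i/\delta_{ik}>1\}$, where $\delta_{ik}=\frac12+\#\{j:p(j\mathbf e_i)\le\pi_k\}$. These half-spaces are nested on $[0,\infty)^d$, so they define a Bayes rule. Let $\cA$ consist of these rules, of which there are at most $2^{dM}\le N$. Each $\pi_k$ lies in at most one interval, so the $k$th half-space depends on at most $d$ signs. It thus ranges over at most $2^d$ sets, and $\cA$ is a $(d,N)$-class.

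Draw the signs uniformly. Changing the sign at $j\mathbf e_i$ changes the law of $2n$ observations by a divergence of at most $16n\nu_jh_j^2/\eta\le1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. So if $|\pi_k-z_j|<h_j$, the $k$th decision of $\tilde g$ at $j\mathbf e_i$ is wrong with probability at least $1/4$. By \eqref{eq:D}, such an error costs at least $w\nu_j(h_j-|\pi_k-z_j|)$. Sum over $i$, $j$ and $k$.
\end{proof}

\emph{Part (a).} Let $H=46(1+8/\eta^2)$, $\lambda=\rho/(2H)$ and $h_k=h_k(\lambda)$. The inequality in \eqref{eq:rho} fails at $\rho/2$, and its left side is non-increasing. Hence
\[
t\sum_{k:\,h_k<s}w/h_k>\rho/2=H\lambda .
\]
Lemma~\ref{lem:cover} with $M=1$ gives disjoint intervals $[\pi_k-h_k,\pi_k+h_k]$ with $h_k<s$ and $\sum t/h_k^2>1+8/\eta^2$.

An interval not contained in $[\eta/2,1-\eta/2]$ contains one of its two endpoints and has $h_k>\eta/2$. There are at most two such intervals, and after discarding them we still have $\sum t/h_k^2>1$. If more than $\lfloor(\log_2N)/d\rfloor$ intervals remain, keep exactly that many; each has $t/h_k^2>t/s^2=d/\log_2N$. In either case the retained intervals satisfy $\Sigma:=\sum t/h_k^2\ge1/2$.

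Put $\nu_k=\eta/(128\Sigma nh_k^2)$. Then $d\sum\nu_k=\eta/128$ and $n\nu_kh_k^2\le\eta/64$. Each interval has $J(\pi_k,h_k)=\lambda$. Lemma~\ref{lem:assouad}, with $\eta/2$ in place of $\eta$, gives the lower bound $\eta\lambda/512\ge c\eta^3\rho$.

\emph{Part (b).} Let $h=\eta\sqrt{t_\gamma}/12$. An interval of length $2\sqrt{t_\gamma}$ is covered by $\lceil48/\eta\rceil$ intervals of length $h/2$. Apply this to an interval of largest mass, and take $\pi_k$ in the heaviest piece. Then $J(\pi_k,h)\ge c\eta^2\omega(\sqrt{t_\gamma})$.

Let $X$ be constant and $p=\pi_k\pm h$. By \eqref{eq:D}, the excess risks of any rule under these two distributions sum to at least $J(\pi_k,h)$. So no rule has excess risk below $J(\pi_k,h)/2$ under both. The divergence between the laws of the samples is
\[
\mathrm{KL}\le32nh^2/\eta\le\tfrac19\log(2/\gamma)\le\log\{1/(4\gamma)\}.
\]
By the Bretagnolle--Huber inequality, any test between the two laws errs with probability at least $\frac14e^{-\mathrm{KL}}\ge\gamma$ under one of them. \qed

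\section{Proof of Theorem~\ref{thm:margin}}

We first record a bound on $\rho$ for separated $\bpi$. By \eqref{eq:sep}, $J(\pi_k,h)\le\omega(h)\le2h/K+8h^2$. Thus $1/h_k(\lambda)\le4\max\{1/(K\lambda),\lambda^{-1/2}\}$, which gives $\rho\le C(\sqrt{t/K}+t^{2/3})$. Also, the sum in \eqref{eq:rho} is empty for $\lambda\ge2s/K+8s^2$, so $\rho\le2s/K+8s^2$.

Put $\tau=m/n\le1$. If $m=\log_2N$, then $s=\sqrt\tau$. If $m=Kd$, then $t^{2/3}\le\sqrt{t/K}=\sqrt\tau/K$. If $m=d^{2/3}n^{1/3}$, then $\sqrt{t/K}\le t^{2/3}=\tau$. In every case,
\begin{equation}\label{eq:rhosep}
\rho\le C(\sqrt\tau/K+\tau).
\end{equation}

\emph{Parts (a) and (b).} Take $\theta=p$. By \eqref{eq:margin}, $P\zeta_z\le2Az^{1+\alpha}$. For each $v\in(0,1]$ there is then an admissible pair with
\begin{equation}\label{eq:pairs}
P\zeta+(B+1)v\le C\Lambda(v),
\end{equation}
by Lemma~\ref{lem:adm}(b) with $z=(v/A)^{1/(2+\alpha)}$. For separated $\bpi$, \eqref{eq:pairs} also holds with $\Phi$ in place of $\Lambda$. To see this, take the better of Lemma~\ref{lem:adm}(a) with $z=\sqrt v$ and $V=2/K+8z$, and Lemma~\ref{lem:adm}(c) with $z=\{v/(KA)\}^{1/(2+\alpha)}$.

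Next apply Lemma~\ref{lem:two}(b) to every $k$, with $h=(t/A)^{1/(2+\alpha)}$. By \eqref{eq:margin}, the average of $Z_j$ over $k$ is at most $2^{j\alpha}$. Jensen's inequality gives
\begin{equation}\label{eq:Wmargin}
W\le C(1+\alpha)\,t/h=C(1+\alpha)\Lambda(t).
\end{equation}
Part (a) follows from \eqref{eq:pairs} with $v=t_\gamma$, \eqref{eq:Wmargin}, Lemma~\ref{lem:dev}, Theorem~\ref{thm:reduce} and Proposition~\ref{prop:round}.

Part (b) follows in the same way once we show $W\le C(1+\alpha)\Phi(\tau)$. Lemma~\ref{lem:sum} and \eqref{eq:rhosep} give $W\le C(\tau+\sqrt\tau/K)$. It remains to check that $W\le C(1+\alpha)\{\tau+\Lambda(\tau/K)\}$.
\begin{itemize}
\item If $m=Kd$, this follows from \eqref{eq:Wmargin}, since $t=\tau/K$.
\item If $m=\log_2N$, it follows from Lemma~\ref{lem:two}(a) and the separated form of \eqref{eq:pairs} with $v=\tau$.
\item If $m=d^{2/3}n^{1/3}$, then $\sqrt\tau/K\le\tau$, so $W\le C\tau$.
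\end{itemize}

\emph{Part (c).} Let $\beta=1/(K+1)$, $K'=\lceil K/2\rceil$ and $M_0=\lfloor m/d\rfloor\ge1$. The definition of $m$ gives
\[
m/2\le dM_0\le m\le\log_2N,\qquad M_0\le\min\{K,\tau^{-1/2}\}.
\]
At least $K'$ boundaries lie in $[1/4,3/4]$. We apply Lemma~\ref{lem:assouad} with $\eta=1/8$ to intervals built around them.

For $z\ge\beta/4$, at most $1+2z/\beta\le12Kz$ boundaries lie within $z$ of any point. The left side of \eqref{eq:margin} is then at most $\min\{1,12z\}\le Az^\alpha$, by the assumption on $A$ and because $z\ge1/(8K)$. So \eqref{eq:margin} needs checking only for $z<\beta/4$, where points with $p=0$ contribute nothing.

\emph{Case 1: $\tau\le K^{-2}$.} Let
\[
h=\tfrac18\max\big\{\sqrt\tau,\ (\tau/(KA))^{1/(2+\alpha)}\big\}.
\]
Since $A\ge K^{\alpha-1}$, we have $h\le1/(8K)\le\beta/4$. Use the intervals $[\pi_k-h,\pi_k+h]$ around $M=\lceil M_0/2\rceil\le K'$ of the central boundaries, with $\nu=8^{-3-\alpha}/(nh^2)$. Then $n\nu h^2\le1/256$ and $m\nu/4\le dM\nu\le m\nu\le1$.

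The left side of \eqref{eq:margin} vanishes for $z<h$. For $h\le z<\beta/4$, it is at most $m\nu/K\le Ah^\alpha$. Each interval has $J=2h/K$, so the lower bound is at least
\[
8^{-3-\alpha}\,\frac{\tau}{8Kh}=8^{-3-\alpha}\min\{\sqrt\tau/K,\ \Lambda(\tau/K)\}.
\]
Since $8Kh\le1$, the minimum is at least $\tau$, and hence at least $\Phi(\tau)/2$.

\emph{Case 2: $\tau>K^{-2}$.} Here $\Phi(\tau)\le2\tau$. Let $l=\lceil K'\sqrt\tau\rceil\le K'$. Since $K'\sqrt\tau>1/2$, we have $l\le2K'\sqrt\tau$. As $1/3\le K'\beta\le1/2$, this gives $\sqrt\tau/3\le l\beta\le\sqrt\tau$.

Choose $M=\min\{M_0,\lfloor K'/l\rfloor\}\ge M_0/4$ disjoint blocks of $l$ consecutive central boundaries. Extend the convex hull of each block by $\beta/4$ on both sides. The resulting intervals are disjoint and have half-length at most $\sqrt\tau/2$. Each has
\[
J=w\beta\sum_{i=0}^{l-1}\big(\min\{i,\,l-1-i\}+\tfrac14\big)\ge w\beta l^2/8\ge\tau/36 .
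\]
Their endpoints are at distance at least $\beta/4$ from all boundaries, so \eqref{eq:margin} holds. With $\nu=1/(64m)$, the conditions of Lemma~\ref{lem:assouad} are met and $dM\nu\ge1/512$. The lower bound is therefore at least $c\tau$. \qed

\section{Proofs of Corollaries~\ref{cor:sep} and~\ref{cor:soft}}

The upper bounds in Corollary~\ref{cor:sep} follow from \eqref{eq:rhosep} and \eqref{eq:sep}. The lower bound is Theorem~\ref{thm:margin}(c) with $\alpha=0$ and $A=12$, for which $\Phi(\tau)=\tau+\sqrt\tau/K$.

For Corollary~\ref{cor:soft}, take $K=n$ and $\pi_k=(2k-1)/(2K)$. Direct summation gives $\varphi^y(yj)=(y^+-j/K)^2$ for integers $0\le j\le K$. Since $\varphi$ interpolates linearly,
\[
0\le\varphi^y(yz)-(y^+-z/K)^2\le1/(4K^2)\qquad\text{for }z\in[0,K].
\]
Let $\cA$ consist of the rules $g_{Kf,v}$ with $f\in\cF$ and rational $v\in[0,1)$. This is a $(d,\infty)$-class. The risk $R(g_{Kf,v})$ is right-continuous in $v$, so Proposition~\ref{prop:round} gives
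\[
\inf_{a\in\cA}R(a)\le\inf_{f\in\cF}Q(Kf)\le\inf_{f\in\cF}P(y^+-f)^2+1/(4n^2).
\]
Put $\hat p=\hat f/K$, so that $P(y^+-\hat p)^2\le Q(\hat f)$. Apply Theorem~\ref{thm:main} and Corollary~\ref{cor:sep}, and subtract $P(y^+-p)^2$ from both sides. \qed

\section{Proofs of Propositions~\ref{prop:erm} and~\ref{prop:alg}}

For Proposition~\ref{prop:erm}, truncate the centers of the cover to $[0,K]$. Take $\theta=p$ and the pair in \eqref{eq:pairs} with $v=G$. For a center $f$, the function $e_f=L_{S(f)}-L_{b^p}$ satisfies $|e_f|\le u(S(f))\le2$ and $Pe_f=\Delta Q(f)$. Admissibility gives $Pe_f^2\le B\{\Delta Q(f)+P\zeta\}$. By Bernstein's inequality and a union bound, with probability at least $1-\gamma$ all centers satisfy
\[
|(P-P_n)e_f|\le\sqrt{2B\{\Delta Q(f)+P\zeta\}G}+CG\le\tfrac18\Delta Q(f)+C\Lambda(G).
\]
Since $\varphi$ is $2$-Lipschitz, the final bound extends to all $f\in\cF$ at an additional cost $C/n\le CG$. Applying it to $\tilde f$ and to any $f\in\cF$ gives $\frac78\Delta Q(\tilde f)\le\frac98\Delta Q(f)+C\Lambda(G)$. The separated case is the same, with $\Phi$ in place of $\Lambda$.

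For Proposition~\ref{prop:alg}, let $F_n(a,\theta)=P_n\{L_a-\frac12D_\theta(a)\}$, where $\theta_i$ is used at the $i$th observation. By Lemma~\ref{lem:gap}, $P_nq_a=\max_\theta F_n(a,\theta)$. By \eqref{eq:D}, Step~1 minimizes $F_n(\cdot,\theta^{(j)})$ over $\conv\cA$, where $\theta^{(j)}$ is the current iterate. Step~2 moves each $\theta_i$ along a super-gradient of the $i$th summand, and this super-gradient lies in $[-1,1]$.

Projected gradient ascent on $[0,1]$ with step $M^{-1/2}$ has regret at most $\sqrt M$ for $M$ such concave functions \cite{Zin}. Hence the average $\bar a$ of the iterates satisfies
\[
P_nq_{\bar a}=\max_\theta\frac1M\sum_jF_n(a^{(j)},\theta)\le\frac1M\sum_jF_n(a^{(j)},\theta^{(j)})+M^{-1/2}\le\inf_{a\in\conv\cA}P_nq_a+M^{-1/2}.
\]
For $M\ge n^2$ this is \eqref{eq:est}. \qed

\end{document}
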